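# A Pathwise Proof of Asymptotic Efficiency for Controlled Markov Chains: Finite Parameter Space

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Agrawal, Teneketzis, and Anantharam determined the smallest *loss* attainable in the adaptive control of a finite Markov chain whose parameter lies in a known finite set. We give a short, self-contained proof of their lower bound and of its attainability. The bound is attained by a deterministic scheme with two rules. Its analysis reduces to four deterministic inequalities, applied at the last time a suboptimal control law is selected. As in the original result, the horizon is unknown, the constant is exact at every parameter value, and the *loss* is bounded when there are no *bad* parameter values.**

## I. Introduction

A controller steers a finite Markov chain whose law depends on a parameter θ, known only to lie in a finite set Θ. The initial state has distribution $p(\cdot\,;\theta)$. When action $U_t$ is taken in state $X_t$, the reward is $r(X_t,U_t)$ and, given the past $\mathcal F_t$,

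$$\mathcal P_\theta\{X_{t+1}=y\mid\mathcal F_t\}=P(X_t,y;U_t,\theta).\tag{1.1}$$

Put $J_n=\sum_{t<n}r(X_t,U_t)$, and let $J_n^*(\theta)$ be the supremum of $E_\theta J_n$ over control schemes. The *loss* of a scheme is

$$L_n(\theta)=J_n^*(\theta)-E_\theta J_n.\tag{1.2}$$

A scheme is *uniformly good* if $L_n(\theta)=o(n^\eta)$ for all $\eta>0$ and all θ.

Agrawal, Teneketzis, and Anantharam [1], building on [2], [3], associated with each θ a set $B(\theta)$ of *bad* parameter values and a constant $C(\theta)$. They proved that every uniformly good scheme loses at least $(C(\theta)-o(1))\log n$ when $B(\theta)$ is nonempty [1, Theorem 3.1]. They then showed that a single scheme attains this bound at every such θ and has bounded *loss* at every other θ [1, Theorem 4.2]. Their proof converts the chain into a bandit by a combinatorial "translation scheme" and an extended probability space. It also draws on large deviations for empirical pair measures, moment results for random walks, and the lower-bound proof of [2].

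Later work has mostly aimed at larger classes of models. Graves and Lai [4] treat general state spaces and compact parameter sets, and Burnetas and Katehakis [5] treat unstructured transition probabilities. Simpler schemes have appeared, but their guarantees do not include all of those in [1]. The bounds of [6], [7] exceed the optimal constant by a factor that depends on tuning parameters, and they assume a unique optimal allocation. For finite classes of bandits, Jun and Zhang [8] obtain bounded *loss* where it is possible, with optimality up to a constant factor. The simplest argument we know for the exact constant in a finite class is that of Dong and Ma [9]. It concerns independent rounds and a known horizon, falls back on a second bandit algorithm, and explores for an unbounded time even when $B(\theta)$ is empty.

We prove both halves of the result of [1], including the lower bound in probability and the upper bound for each separate control law. The scheme that attains the bound is part of the simplification, and it differs from the one in [1]. The main idea is to collect all the randomness in a few integrable random variables that do not depend on time. One then asks, on each sample path, why a suboptimal law was selected for the last time. There are four possible reasons, and each immediately bounds how long that law has been used. In the lower bound, the translation scheme is replaced by charging each suboptimal action to the law that departs from the optimal one in that state alone.

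The individual ingredients are known. Experimenting according to the maximum likelihood estimate until a likelihood ratio test succeeds goes back to Chernoff [10]; see also [4], [9], [11]. Recurrence blocks, the test against $B(\theta)$ with its threshold, and forcing at a square-root rate come from [1]. Our index merges tracking and forcing rules of the kind used in [6], [12]. Lemma 2.1 is a standard line-crossing inequality [13], and bounding a count at the moment of play is familiar from confidence-bound algorithms (e.g., [14]). The Poisson equation martingale is used in [15], and the expression of the *loss* through gaps is from [5]. The change of measure is that of Lai and Robbins [3]. Lower bounds in terms of state–action pairs appear in [5], [7], [16], and [16] also discusses a decomposition by control laws.

Section II sets up the model and proves three short lemmas. Section III proves the lower bound. Section IV presents the scheme and proves its efficiency.

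## II. The Problem

### A. The System Model

The state space $\mathcal X$, the action set $\mathcal U$, and Θ are finite. Let $\mathcal G$ be the set of stationary laws $g:\mathcal X\to\mathcal U$, and let $P^g(\theta)$ be the matrix with entries $P^g(x,y;\theta)=P(x,y;g(x),\theta)$. We make the assumptions of [1], except that aperiodicity is not needed.

A1) The set $\{(x,y,u):P(x,y;u,\theta)>0\}$ does not depend on θ, and $p(x;\theta)>0$ for all $x$ and θ.

A2) Every $P^g(\theta)$ is irreducible. Its stationary distribution $\pi^g(\cdot\,;\theta)$ is therefore strictly positive.

A3) For each θ, the mean reward $\mu^g(\theta)=\sum_x\pi^g(x;\theta)r(x,g(x))$ has a unique maximizer $g^*(\theta)$.

Write $\mu^*(\theta)$ for the maximum, $d_\theta(g)=\mu^*(\theta)-\mu^g(\theta)$, and $\mathcal G_\theta=\mathcal G\setminus\{g^*(\theta)\}$. The true parameter is always θ unless stated otherwise, and we often omit it from the notation. The σ-field $\mathcal F_t$ is generated by $X_0,U_0,\dots,X_t,U_t$ and any randomization the scheme has used so far.

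For $\lambda\in\Theta$ define

$$\ell_n(\lambda)=p(X_0;\lambda)\prod_{t<n}P(X_t,X_{t+1};U_t,\lambda),\qquad \Lambda_n(\lambda)=\log\frac{\ell_n(\theta)}{\ell_n(\lambda)}.$$

Under any scheme, $\ell_n(\lambda)/\ell_n(\theta)$ is the density of $\mathcal P_\lambda$ with respect to $\mathcal P_\theta$ on $\mathcal F_n$. It is thus a $\mathcal P_\theta$-martingale of mean one. The information numbers are

$$k_\lambda(x,u)=\sum_yP(x,y;u,\theta)\log\frac{P(x,y;u,\theta)}{P(x,y;u,\lambda)},\qquad I^g(\theta,\lambda)=\sum_x\pi^g(x;\theta)\,k_\lambda(x,g(x)).$$

They are finite and nonnegative, and $I^g(\theta,\lambda)=0$ exactly when $P^g(\theta)=P^g(\lambda)$.

We use two textbook facts.

F1) *Maximal inequality.* If $M_n$ is a nonnegative supermartingale with $EM_0\le1$, then $\mathcal P\{\sup_nM_n\ge z\}\le1/z$ for all $z>0$.

F2) *Poisson equation.* If $P$ is a finite irreducible stochastic matrix with stationary distribution π, then for every function $F$ there is a function ψ with $\psi-P\psi=F-\sum_x\pi(x)F(x)$.

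### B. A Bound Uniform in Time

For random sequences $A_n$ and $B_n\ge0$, write $A_n=o^*(B_n)$ if for every $\epsilon>0$ there is a square-integrable random variable $W\ge0$ such that, almost surely,

$$|A_n|\le\epsilon B_n+W\qquad\text{for all }n.$$

Finitely many such relations may be added. Bounded terms and positive constant factors do not affect them.

Write $A_n\simeq B_n$ if $A_n=B_n+o^*(B_n)$. Rearranging the definition then gives, for every $\epsilon>0$, a square-integrable $W\ge 0$ with

$$A_n\le(1+\epsilon)B_n+W,\qquad B_n\le(1+\epsilon)A_n+W\qquad\text{for all }n.\tag{2.1}$$

These inequalities hold for all $n$ at once, so they may be applied at any random time.

*Lemma 2.1:* Let $\xi_t$ be $\mathcal F_{t+1}$-measurable with $E[\xi_t\mid\mathcal F_t]=0$. Suppose $|\xi_t|\le v_t\le b$, where $v_t$ is $\mathcal F_t$-measurable and $b>0$ is constant. Then $\sum_{t<n}\xi_t=o^*(\sum_{t<n}v_t)$.

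*Proof:* Put $a=2\epsilon/b$. By convexity,

$$E[e^{\pm a\xi_t}\mid\mathcal F_t]\le\cosh(av_t)\le e^{a^2v_t^2/2}\le e^{a\epsilon v_t}.$$

Hence $\exp\{a\sum_{t<n}(\pm\xi_t-\epsilon v_t)\}$ is a supermartingale for either sign. By F1), the variable $W=\sup_n(|\sum_{t<n}\xi_t|-\epsilon\sum_{t<n}v_t)$ satisfies $\mathcal P\{W>w\}\le2e^{-aw}$. □

### C. Analysis of Reward and Information

By F2), choose $h$ with $h-P^{g^*}h=r(\cdot,g^*(\cdot))-\mu^*$. Define the gaps and their running sum by

$$\Delta(x,u)=\mu^*+h(x)-r(x,u)-\sum_yP(x,y;u,\theta)h(y),\qquad R_n=\sum_{t<n}\Delta(X_t,U_t).$$

Then $\Delta(x,g^*(x))=0$, and stationarity of $\pi^g$ gives

$$\sum_x\pi^g(x)\Delta(x,g(x))=d_\theta(g)\qquad\text{for all }g\in\mathcal G.\tag{2.2}$$

For $u\ne g^*(x)$, let $g_{xu}$ be the law that takes action $u$ at $x$ and agrees with $g^*$ elsewhere. For this law (2.2) reads

$$\pi^{g_{xu}}(x)\,\Delta(x,u)=d_\theta(g_{xu})>0.\tag{2.3}$$

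Thus $\Delta(x,u)>0$ whenever $u\ne g^*(x)$, and $R_n\ge0$.

*Lemma 2.2:* Under any scheme, $J_n=n\mu^*-R_n+o^*(n)$ and $L_n(\theta)=E_\theta R_n+O(1)$.

*Proof:* Summing the definition of Δ gives

$$J_n=n\mu^*-R_n+h(X_0)-h(X_n)+\sum_{t<n}\big(h(X_{t+1})-E_\theta[h(X_{t+1})\mid\mathcal F_t]\big).$$

Lemma 2.1 yields the first claim. Taking expectations gives $E_\theta J_n=n\mu^*-E_\theta R_n+O(1)$, uniformly over schemes. Since $R_n\ge0$, with equality when $g^*$ is always used, we get $J_n^*(\theta)=n\mu^*+O(1)$. The second claim follows. □

To count the uses of each law, we attach labels to time instants. A *continuing labeling* of a scheme is a sequence of $\mathcal F_t$-measurable laws $g_t$ such that $U_t=g_t(X_t)$ and each law resumes where it left off. That is, $X_{t'}=X_{t+1}$ whenever $t<t'$ are successive times carrying the same label. Fix a state $x_0$ and put

$$T_n^g=\sum_{t<n}1(g_t=g),\qquad N_n^g=\sum_{t<n}1(g_t=g,\ X_t=x_0).$$

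The counts $T_n^g$ of [1] are those of one particular continuing labeling, and our statements hold for all of them. We never need the fact that every scheme has one. The lower bound on the *loss* uses no labels, and our own scheme supplies its labels.

*Lemma 2.3:* For any continuing labeling, any $\lambda\in\Theta$, and any $g\in\mathcal G$,

$$\text{i) } R_n\simeq\sum_{g'}T_n^{g'}d_\theta(g'),\qquad \text{ii) }\Lambda_n(\lambda)\simeq\sum_{g'}T_n^{g'}I^{g'}(\theta,\lambda),\qquad \text{iii) }N_n^g\simeq\pi^g(x_0)T_n^g.$$

*Proof:* Fix $g$ and $f:\mathcal X^2\to\mathbb R$. Put $F(x)=\sum_yP^g(x,y)f(x,y)$ and $\bar f=\sum_x\pi^g(x)F(x)$, and solve $\psi-P^g\psi=F-\bar f$. The variables

$$\xi_t=1(g_t=g)\big[f(X_t,X_{t+1})-\bar f+\psi(X_{t+1})-\psi(X_t)\big]$$

satisfy the hypotheses of Lemma 2.1, with $v_t$ a constant multiple of $1(g_t=g)$. Because the labeling is continuing, the ψ terms telescope and have a bounded sum. Therefore

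$$\sum_{t<n}1(g_t=g)f(X_t,X_{t+1})=\bar f\,T_n^g+o^*(T_n^g).\tag{2.4}$$

Take for $f(x,y)$, in turn, $\Delta(x,g(x))$, $\log[P^g(x,y;\theta)/P^g(x,y;\lambda)]$, and $1(x=x_0)$, with the logarithm set to zero on impossible transitions. The corresponding means $\bar f$ are $d_\theta(g)$, $I^g(\theta,\lambda)$, and $\pi^g(x_0)$. In each case either $\bar f>0$ or $f\equiv0$, so the error in (2.4) is $o^*(\bar fT_n^g)$. This proves iii). Summing over $g$ proves i) and ii), since $\Lambda_0(\lambda)$ is bounded. □

## III. A Lower Bound on the *Loss*

Following [1], define the *bad* parameter values by

$$B(\theta)=\{\lambda\in\Theta:\ P^{g^*(\theta)}(\lambda)=P^{g^*(\theta)}(\theta),\ \ g^*(\lambda)\ne g^*(\theta)\}.$$

When this set is nonempty, let

$$C(\theta)=\min_\alpha\max_{\lambda\in B(\theta)}\frac{\sum_{\mathcal G_\theta}\alpha^gd_\theta(g)}{\sum_{\mathcal G_\theta}\alpha^gI^g(\theta,\lambda)},\tag{3.1}$$

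where α ranges over the probability vectors on $\mathcal G_\theta$. Each $\lambda\in B(\theta)$ has a different optimal law from θ, so $P^g(\lambda)\ne P^g(\theta)$ for some $g$, necessarily in $\mathcal G_\theta$. The uniform α therefore gives a finite value, and the minimum is attained by compactness. By homogeneity,

$$\sum_{\mathcal G_\theta}z^gd_\theta(g)\ \ge\ C(\theta)\min_{\lambda\in B(\theta)}\sum_{\mathcal G_\theta}z^gI^g(\theta,\lambda)\qquad\text{whenever all }z^g\ge0.\tag{3.2}$$

*Theorem 3.1:* Suppose that the scheme is uniformly good and $B(\theta)$ is nonempty.

1\) For every $\eta>0$,

$$\lim_{n\to\infty}\mathcal P_\theta\{R_n<(1-\eta)C(\theta)\log n\}=0.\tag{3.3}$$

The same holds with $\sum_gT_n^gd_\theta(g)$ in place of $R_n$, for any continuing labeling.

2\) Consequently,

$$\liminf_{n\to\infty}\frac{L_n(\theta)}{\log n}\ge C(\theta).\tag{3.4}$$

*Proof:* We first show that evidence must be gathered against each bad value. Let $\delta,\eta>0$. By Lemma 2.2, $|J_n-n\mu^*|\le R_n+\delta n/2+W$ for an integrable $W$. Markov's inequality and uniform goodness give

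$$\mathcal P_\theta\{|J_n-n\mu^*(\theta)|\ge\delta n\}\le\frac{2E_\theta(R_n+W)}{\delta n}=o(n^{\eta-1}).\tag{3.5}$$

The same estimate holds with any other parameter value in place of θ.

If $\lambda\in B(\theta)$, then $\mu^*(\lambda)>\mu^{g^*(\theta)}(\lambda)=\mu^*(\theta)$. Let $F_n$ be the event that $J_n/n$ lies below the midpoint of $\mu^*(\theta)$ and $\mu^*(\lambda)$. Changing measure on $F_n\cap\{\Lambda_n(\lambda)\le(1-\eta)\log n\}$, and using (3.5) at θ and at λ, we obtain

$$\mathcal P_\theta\{\Lambda_n(\lambda)\le(1-\eta)\log n\}\le\mathcal P_\theta(F_n^c)+n^{1-\eta}\,\mathcal P_\lambda(F_n)\longrightarrow0.\tag{3.6}$$

Next we bound the cost of this evidence. For $\lambda\in B(\theta)$ we have $k_\lambda(x,g^*(x))=0$ for all $x$. Hence, in parallel with (2.3),

$$\pi^{g_{xu}}(x)\,k_\lambda(x,u)=I^{g_{xu}}(\theta,\lambda).\tag{3.7}$$

Give the law $g_{xu}$ the weight

$$z^{g_{xu}}=\frac{\#\{t<n:\ X_t=x,\ U_t=u\}}{\pi^{g_{xu}}(x)},$$

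and give all other laws weight zero. By (2.3) and (3.7), inequality (3.2) becomes

$$R_n\ge C(\theta)\min_{\lambda\in B(\theta)}\sum_{t<n}k_\lambda(X_t,U_t).$$

The martingale differences $\Lambda_{t+1}(\lambda)-\Lambda_t(\lambda)-k_\lambda(X_t,U_t)$ are bounded and vanish when $U_t=g^*(X_t)$. They are therefore dominated by a constant multiple of $\Delta(X_t,U_t)$, and Lemma 2.1 gives $\Lambda_n(\lambda)=\sum_{t<n}k_\lambda(X_t,U_t)+o^*(R_n)$. So for every $\epsilon>0$ there is a finite random variable $W$ with

$$C(\theta)\min_{\lambda\in B(\theta)}\Lambda_n(\lambda)\le(1+\epsilon)R_n+W\qquad\text{for all }n.\tag{3.8}$$

As $B(\theta)$ is finite and $\epsilon,\eta$ are arbitrary, (3.6) and (3.8) imply (3.3). The version with labels follows from Lemma 2.3 i) and (2.1). Finally, (3.4) follows from (3.3), $R_n\ge0$, and Lemma 2.2. □

## IV. The Control Scheme

### A. Preliminaries

For each $\theta\in\Theta$ with $B(\theta)$ nonempty, fix any minimizer $\alpha(\theta)$ in (3.1). Parameter values with identical transition probabilities pose the same minimization problem, and we give them the same minimizer. Put

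$$c^g(\theta)=\frac{\alpha^g(\theta)}{\min_{\lambda\in B(\theta)}\sum_{g'\in\mathcal G_\theta}\alpha^{g'}(\theta)I^{g'}(\theta,\lambda)}\qquad(g\in\mathcal G_\theta).\tag{4.1}$$

Set $c^g(\theta)=0$ if $g=g^*(\theta)$ or if $B(\theta)$ is empty. When $B(\theta)$ is nonempty,

$$\sum_gc^g(\theta)d_\theta(g)=C(\theta),\qquad\sum_gc^g(\theta)I^g(\theta,\lambda)\ge1\quad\text{for all }\lambda\in B(\theta).\tag{4.2}$$

Let $K_t=(t+3)\log^2(t+3)$. This sequence exceeds one, is increasing, and satisfies $\sum_t1/K_t<\infty$ and $\log K_t\sim\log t$.

### B. Description of the Scheme

A law is selected at time 0 and at each later visit to $x_0$, and it is kept until the next visit to $x_0$. At a selection time $t$, let λ maximize the likelihood $\ell_t(\cdot)$. All ties are broken in a fixed order.

1\) *Control.* If $\ell_t(\lambda)\ge K_t\,\ell_t(\lambda')$ for every $\lambda'\in B(\lambda)$, select $g^*(\lambda)$. This includes the case in which $B(\lambda)$ is empty.

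2\) *Experiment.* Otherwise, define the index of each $g\in\mathcal G$ as the unique root $s\ge0$ of $c^g(\lambda)s+\sqrt s=T_t^g$, and select a law with the smallest index.

Here the label $g_t$ is the law in force at time $t$. This labeling is continuing, because a law is interrupted only at $x_0$ and resumed only at $x_0$. Under rule 2), the smallest index $s$ satisfies

$$T_t^{g'}\ge c^{g'}(\lambda)s+\sqrt s\quad\text{for all }g'\in\mathcal G,\quad\text{with equality for the selected law.}\tag{4.3}$$

### C. Upper Bound on the *Loss*

*Theorem 4.1:* Under this scheme, the following hold for every $\theta\in\Theta$ and $g\in\mathcal G_\theta$.

i) If $B(\theta)$ is nonempty, then

$$E_\theta T_n^g\le(c^g(\theta)+o(1))\log n,\qquad L_n(\theta)\le(C(\theta)+o(1))\log n.$$

ii) If $B(\theta)$ is empty, then $E_\theta T_n^g$ and $L_n(\theta)$ are bounded in $n$.

*Proof:* Fix θ, $g\in\mathcal G_\theta$, and $\epsilon>0$. By Lemma 2.3 ii) and (2.1), there is a square-integrable $W\ge0$ with

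$$\sum_{g'}T_t^{g'}I^{g'}(\theta,\lambda)\le(1+\epsilon)\Lambda_t(\lambda)+W\qquad\text{for all }t\text{ and all }\lambda\in\Theta.\tag{4.4}$$

Let $Z=\sup_t\max_\lambda\ell_t(\lambda)/\ell_t(\theta)$ and $\tau=\#\{t\ge0:K_t\le Z\}$. By F1),

$$E_\theta\tau=\sum_t\mathcal P_\theta\{Z\ge K_t\}\le|\Theta|\sum_t1/K_t<\infty.$$

Let $\delta>0$ be a lower bound for the nonzero numbers $I^{g'}(\theta,\lambda)$, and let $\bar c=\max_\lambda c^g(\lambda)$.

We now argue on a fixed sample path. Suppose that $g$ is selected at a time $t<n$, and let λ be the estimate at that time. Then $\Lambda_t(\lambda)\le0$, so (4.4) gives

$$T_t^{g'}\le W/\delta\qquad\text{for every }g'\text{ with }P^{g'}(\lambda)\ne P^{g'}(\theta).\tag{4.5}$$

*Case 1: rule 1) is used and $P^g(\lambda)\ne P^g(\theta)$.* Then $T_t^g\le W/\delta$ by (4.5).

*Case 2: rule 1) is used and $P^g(\lambda)=P^g(\theta)$.* Since $g=g^*(\lambda)\ne g^*(\theta)$, we have $\theta\in B(\lambda)$. The test was passed, so $K_t\le\ell_t(\lambda)/\ell_t(\theta)\le Z$. As $K_t$ is increasing, $T_t^g\le t<\tau$.

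*Case 3: rule 2) is used and $P^{g'}(\lambda)\ne P^{g'}(\theta)$ for some $g'$.* By (4.3) and (4.5), $\sqrt s\le W/\delta$. The equality in (4.3) gives $T_t^g\le\bar c\,(W/\delta)^2+W/\delta$.

*Case 4: rule 2) is used and $P^{g'}(\lambda)=P^{g'}(\theta)$ for all $g'$.* Then $B(\lambda)=B(\theta)$ and $c(\lambda)=c(\theta)$. The test failed, so some $\lambda'\in B(\theta)$ satisfies $\ell_t(\theta)\le\ell_t(\lambda)<K_t\ell_t(\lambda')$. In particular, this case cannot occur if $B(\theta)$ is empty. By (4.2), (4.3), and (4.4),

$$s\le\sum_{g'}T_t^{g'}I^{g'}(\theta,\lambda')\le(1+\epsilon)\log K_n+W.$$

Since $\sqrt s\le\epsilon s+1/\epsilon$, the equality in (4.3) gives

$$T_t^g\le(c^g(\theta)+\epsilon)\big[(1+\epsilon)\log K_n+W\big]+1/\epsilon.$$

Put $a_n=(1+\epsilon)(c^g(\theta)+\epsilon)\log K_n$ if $B(\theta)$ is nonempty, and $a_n=0$ otherwise. In all four cases,

$$T_t^g\le a_n+V,\tag{4.6}$$

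where $V$ is a constant multiple of $1+W^2+\tau$. This variable is integrable and does not depend on $t$ or $n$.

Now let $t$ be the last time before $n$ at which $g$ is selected; if there is none, $T_n^g=0$. Every visit to $x_0$ is a selection time, so $N_n^g\le N_t^g+1$. Applying Lemma 2.3 iii) and (2.1) at the times $n$ and $t$, we get $T_n^g\le(1+\epsilon)^2T_t^g+W'$, with $W'\ge0$ integrable and not depending on $t$ or $n$. Hence

$$T_n^g\le(1+\epsilon)^2(a_n+V)+W'\qquad\text{for all }n.\tag{4.7}$$

Taking expectations proves both claims about $E_\theta T_n^g$, because $\log K_n\sim\log n$ and ε is arbitrary. By Lemmas 2.2 and 2.3 i),

$$L_n(\theta)\le(1+\epsilon)\sum_{g\in\mathcal G_\theta}d_\theta(g)E_\theta T_n^g+O(1).$$

Together with (4.2), this proves both claims about the *loss*. □

These are the bounds (4.17) and (4.18) of [1]. (The "max" in the denominator of (4.18) there should read "min," as in (4.17).) In particular the scheme is uniformly good, so Theorem 3.1 applies to it, and

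$$L_n(\theta)\sim C(\theta)\log n\quad\text{if }B(\theta)\text{ is nonempty},\qquad\sup_nL_n(\theta)<\infty\quad\text{if }B(\theta)\text{ is empty}.$$

## V. Conclusions

The theorem of Agrawal, Teneketzis, and Anantharam follows from the Poisson equation, the maximal inequality, and a change of measure. The lower bound needs only the laws that differ from the optimal one in a single state. The upper bound needs only the last selection of each suboptimal law, because the index ties the use of that law to the use of all the others. The scheme is deterministic, and neither aperiodicity nor uniqueness of the optimal allocation is required. Since (4.7) holds on sample paths, the proof also shows that $\limsup_nT_n^g/\log n\le c^g(\theta)$ almost surely for every $g\in\mathcal G_\theta$.
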